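# ON THE CONVERGENCE OF MODIFIED BLOCK SOR FOR SYMMETRIC POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Cottle–Golub–Sacher convergence theorem for modified block successive overrelaxation. It covers every symmetric positive definite matrix, block partition, nonnegative starting vector and relaxation parameter in (0,2). Two substitutions in one identity give convergence of the whole sequence, with an explicit geometric rate. The 1974 report asks for symmetry of the diagonal blocks only; we show by example that the theorem is false under that hypothesis.

## SECTION 1. BACKGROUND

### 1.1. Introduction to the Problem.

In a 1974 report [1], R. W. Cottle, G. H. Golub and R. S. Sacher introduced a block relaxation method for the linear complementarity problem $(q,M)$. The data are $M\in R^{N\times N}$ and $q\in R^N$, and the unknown $z$ must satisfy

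$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0 .$$

Their Algorithm IV solves a smaller complementarity problem for each block of variables in turn. It moves that block by $\omega$ times the indicated correction, stopping short if a variable would become negative. Their main result [1, Theorem 2] is that the iterates converge to the solution for every $\omega\in(0,2)$.

We prove this theorem when $M$ is symmetric and positive definite. No sign pattern, band structure or nondegeneracy is assumed, and no result is quoted from [1] or from complementarity theory.

The symmetry hypothesis needs comment. The report announces convergence for positive definite $M$ with symmetric *diagonal blocks*. However, its descent result [1, Theorem 1] concerns the symmetrized blocks $\frac12(M_{ij}+M_{ji}^T)$, while the algorithm uses $M_{ij}$. The announced statement is in fact false for every $\omega\in(0,2)$, as Section 3 shows. The symmetrized iteration does converge for nonsymmetric positive definite $M$, to the solution of the symmetrized problem; this is proved in Section 2.4. The journal bearing and Laplace matrices of [1] are symmetric, so those applications are unaffected.

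### 1.2. Drawbacks of the Earlier Arguments.

The proof in [1] follows Cryer [4] and Schechter [12]. It has five stages:

(i) a quadratic function $f$ decreases at each step;

(ii) the corrections tend to zero;

(iii) the iterates have a convergent subsequence;

(iv) every subsequential limit is feasible and complementary;

(v) the solution is unique, so the whole sequence converges.

The shortest earlier arguments known to us, those for splitting methods in Mangasarian [9] and Cottle, Pang and Stone [3, Chapter 5], streamline these stages but keep the plan. It gives no rate. Proofs that give one add further tools, such as an error bound [8] or a stable decomposition [10].

The proof below keeps stage (i), as a direct computation. It replaces stages (ii)–(v) by a second substitution in the identity already used for (i). This works because we retain a complementarity term that the five-stage argument discards.

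## SECTION 2. THE ALGORITHM AND ITS CONVERGENCE

### 2.1. Preliminaries.

Until Section 2.4, $M$ is symmetric with smallest eigenvalue $\lambda>0$. Norms are Euclidean or spectral. Partition $M$ into blocks $M_{ij}$ $(i,j=1,\dots,m)$ with the $M_{ii}$ square, and partition vectors accordingly. Write

$$M=L+D+L^T,\qquad f(z)=\tfrac12 z^TMz+q^Tz,$$

where $D$ is block diagonal and $L$ is strictly block lower triangular.

We recall why $(q,M)$ has exactly one solution. Since $f(z)\to\infty$ as $\|z\|\to\infty$, it has a minimizer $z^*$ on the nonnegative orthant. There each partial derivative $(Mz^*+q)_j$ is nonnegative, and it vanishes if $z^*_j>0$. Thus $z^*$ is a solution. Conversely, any solution $z^*$ satisfies, for all $x\ge0$,

$$f(x)-f(z^*)=(Mz^*+q)^Tx+\tfrac12(x-z^*)^TM(x-z^*)\ \ge\ \tfrac{\lambda}{2}\|x-z^*\|^2, \tag{1}$$

so it is the only minimizer. Applied to $M_{ii}$, this also shows that Step 1 below is well defined.

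### 2.2. Algorithm IV: Modified Block Successive Overrelaxation.

Since the infinite sequence of iterates is at issue, we omit the stopping test.

**Step 0.** Choose $z^0\ge0$ and $\omega\in(0,2)$. Start with $k=0$, $i=1$.

**Step 1.** Find $y_i\ge0$ for which

$$w_i\equiv q_i+\sum_{j<i}M_{ij}z_j^{k+1}+M_{ii}y_i+\sum_{j>i}M_{ij}z_j^k\ \ge0,\qquad w_i^Ty_i=0 .$$

**Step 2.** Put $d_i=y_i-z_i^k$. Take for $t_i$ the largest $t\le\omega$ with $z_i^k+td_i\ge0$, and put $z_i^{k+1}=z_i^k+t_id_i$.

**Step 3.** If $i<m$, increase $i$ by one. Otherwise increase $k$ by one and reset $i=1$. Go to Step 1.

The segment from $z_i^k$ to $y_i$ is nonnegative, so $\min(1,\omega)\le t_i\le\omega$. Hence $|t_i-1|\le|\omega-1|$, and

$$t_i\ \ge\ \tfrac12t_i(2-t_i)\ \ge\ \gamma\equiv\tfrac12\omega(2-\omega)>0. \tag{2}$$

### 2.3. Convergence of Algorithm IV.

Set $\beta=\|D\|+2\|L\|$ and $\theta=\gamma(\lambda/\beta)^2$. Since $\beta\ge\lambda$, we have $0<\theta\le\frac12$. The first result says that one sweep achieves a fixed fraction of the decrease that any feasible move could achieve.

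**Theorem 1.** *Let $M$ be symmetric and positive definite, and let $\omega\in(0,2)$. For every $k$ and every $u\ge0$,*

$$f(z^k)-f(z^{k+1})\ \ge\ \theta\,[f(z^k)-f(u)] .$$

**Proof.** Write $x=z^k$ and $T=\operatorname{diag}(t_1I,\dots,t_mI)$, so that $z^{k+1}=x+Td$. Step 1 says that $w=Mx+q+(D+LT)d$. Expanding $f$ about $x$ therefore gives, for every $h$,

$$f(x)-f(x+h)=-w^Th+h^T(D+LT)d-\tfrac12h^TMh . \tag{3}$$

First take $h=Td$. The terms in $L$ cancel, because $\frac12h^TMh=\frac12h^TDh+h^TLh$. Also $-w_i^Td_i=w_i^Tx_i\ge0$, because $w_i^Ty_i=0$. By (2),

$$f(x)-f(z^{k+1})=\sum_i\Big[t_i\,w_i^Tx_i+\tfrac12t_i(2-t_i)\,d_i^TM_{ii}d_i\Big]\ \ge\ \gamma\,\big(w^Tx+\lambda\|d\|^2\big). \tag{4}$$

Next take $h=u-x$. Since $w^Tu\ge0$ and $\|D+LT\|\le\beta$,

$$f(x)-f(u)\ \le\ w^Tx+\beta\|d\|\,\|h\|-\tfrac\lambda2\|h\|^2\ \le\ w^Tx+\frac{\beta^2}{2\lambda}\|d\|^2\ \le\ \frac{\beta^2}{\lambda^2}\big(w^Tx+\lambda\|d\|^2\big). \tag{5}$$

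Comparing (4) with (5) proves the claim. ∎

**Theorem 2.** *Let $M$ be symmetric and positive definite. For every $q$, every block partition, every $z^0\ge0$ and every $\omega\in(0,2)$, the iterates of Algorithm IV converge to the unique solution $z^*$ of $(q,M)$. Moreover,*

$$\tfrac\lambda2\|z^k-z^*\|^2\ \le\ f(z^k)-f(z^*)\ \le\ (1-\theta)^k\,[f(z^0)-f(z^*)] . \tag{6}$$

**Proof.** The first inequality is (1). Theorem 1 with $u=z^*$ reads $f(z^{k+1})-f(z^*)\le(1-\theta)[f(z^k)-f(z^*)]$, which gives the second. ∎

The term $w^Tx$ is the one referred to in Section 1.2. It is tempting to drop it from (4), but (5) fails without it. For instance, if $N=1$ and $M=q=1$, then $z^*=0$ and $d=-x$. The gap $f(x)-f(z^*)=x+\frac12x^2$ is then not bounded by any multiple of $d^2$.

### 2.4. Extension to Manifold Suboptimization.

The report also states a more general method, Algorithm V [1, Section 2.7]. We take its blocks in real Hilbert spaces $V_i$, constrained to nonempty closed convex sets $E_i$, and put $E=\prod E_i$. The method starts at $z^0\in E$ and differs from Algorithm IV in two ways. In Step 1, $y_i$ minimizes $f$ over $E_i$ with the other blocks held at their current values. In Step 2, the condition on $t$ is $z_i^k+td_i\in E_i$. We continue to write scalar products as $u^Tv$.

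**Corollary.** *Let $M$ be a bounded linear operator, not necessarily symmetric, with $z^TMz\ge\lambda\|z\|^2$ for some $\lambda>0$ and all $z$. Let $\omega\in(0,2)$. Then the iterates of Algorithm V converge in norm to the minimizer $z^*$ of $f$ on $E$. They satisfy (6), with $\beta$ computed from $\frac12(M+M^T)$.*

**Proof.** The method depends on $M$ only through $f$, so we may replace $M$ by its symmetric part. Up to a constant, $f$ is then half a squared distance in an equivalent Hilbert norm. By the projection theorem, $z^*$ and the $y_i$ exist, are unique, and satisfy

$$(Mz^*+q)^T(u-z^*)\ge0,\qquad w_i^T(u_i-y_i)\ge0\qquad\text{for all }u\in E,$$

with $w_i$ defined as in Step 1. The first inequality gives $f(x)-f(z^*)\ge\frac\lambda2\|x-z^*\|^2$ on $E$. The second gives $-w_i^Td_i\ge0$ and $-w^T(u-x)\le-w^Td$. Convexity of $E_i$ gives (2). Hence (4) and (5) hold for $u\in E$, with $-w_i^Td_i$ in place of $w_i^Tx_i$, and (6) follows as before. ∎

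When $E$ is the nonnegative orthant, this is the symmetrized iteration of Section 1.1. Its limit solves $(q,\frac12(M+M^T))$.

### 2.5. Related Techniques.

The ingredients of the proof have a history. Equation (4) is the classical energy identity for SOR, with a term for the constraints. A one-block version appears in the proof of [1, Proposition 4], where that term is dropped. Inequality (5) is a form of weak duality for quadratic programs.

Comparing the decrease in one iteration with the remaining gap goes back at least to Polyak [11]. Karimi, Nutini and Schmidt [6] use this idea to shorten convergence proofs for proximal gradient methods. Hong, Wang, Razaviyayn and Luo [5] pair a descent estimate with a "cost-to-go" estimate for block methods. In their cyclic analysis, each new block minimizes an upper model of $f$, and optimality is invoked at the new block. In Algorithm IV the optimality conditions hold at $y_i$, which need not be the new block; this is why (5) is written at the old iterate.

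The closest work in method is that of Park [10], who determines the sharp energy contraction factor of successive subspace correction for composite quadratic problems. His descent identity retains a Bregman term that plays the role of our $w^Tx$, and his Proposition 3.4 compares the gap with both parts of the decrease. His setting allows overlapping subspaces and inexact local problems, and his upper bound uses a stable decomposition and a strengthened Cauchy–Schwarz inequality.

Cottle and Pang [2] study block SOR for a further class of complementarity problems. Luo and Tseng [7], [8] prove convergence of splitting methods in the harder semidefinite case, which we do not treat, and derive a linear rate from a local error bound. Sengar, Kumar and Deepmala [13] obtain a global linear rate for a safeguarded point SOR method with symmetric positive definite $M$.

We therefore claim no novelty for linear convergence as such, nor any sharpness for $\theta$. What is offered here is the reduction of the theorem of [1], truncated overrelaxation included, to the three displays (3)–(5).

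## SECTION 3. THE SYMMETRY HYPOTHESIS

Fix $\omega\in(0,2)$, and put $a=(2-\omega)/\omega$ and $c=1+a$. Then $a>0$ and $\omega(1+a)=2$. In both examples, $z^*$ has all entries equal to $c$, and $q=-Mz^*$.

**Example 1.** Take two blocks of order one and

$$M=\begin{pmatrix}1&-a\\ a&1\end{pmatrix}.$$

Here $z^TMz=\|z\|^2$, and the diagonal blocks are symmetric. Suppose $z^k=(c+s,\,c-s)$ with $s=\pm1$. Steps 1 and 2 give

$$y_1=c-as,\qquad z_1^{k+1}=c+s-\omega(1+a)s=c-s,$$

$$y_2=c+as,\qquad z_2^{k+1}=c-s+\omega(1+a)s=c+s.$$

All these numbers are positive, so no constraint is active and $t_1=t_2=\omega$. Each sweep thus reverses the sign of $s$, and the sequence has period two. Neither of its points solves $(q,M)$, since both are positive and $Mz^k+q=M(z^k-z^*)\ne0$.

For $\omega=1$, the data are $a=1$ and $q=(0,-4)$. The iterates alternate between $(3,1)$ and $(1,3)$, while the solution is $(2,2)$.

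**Example 2.** When $1<\omega<2$, the same failure occurs for the block tridiagonal Minkowski matrices that motivate [1]. (A Minkowski matrix has nonpositive off-diagonal entries and positive principal minors.) Now $a<1$. Take two blocks of order two and

$$M=\begin{pmatrix}I&-aI\\-aP&I\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This is the identity minus $a$ times a permutation matrix, so $z^TMz\ge(1-a)\|z\|^2$. Hence $M$ is positive definite and Minkowski, and its diagonal blocks are symmetric and tridiagonal.

Let $v=(1,-1)$, so that $Pv=-v$, and suppose $z^k=z^*+(sv,-sv)$ with $s=\pm1$. The computation of Example 1 gives $y=z^*+(-asv,\,asv)$ and $z^{k+1}=z^*+(-sv,\,sv)$, with all entries positive. Again the sequence has period two.

Thus, in Theorem 2, symmetry of $M$ cannot be weakened to symmetry of its diagonal blocks.

## REFERENCES

[1] R. W. Cottle, G. H. Golub and R. S. Sacher, "On the Solution of Large, Structured Linear Complementarity Problems: III," Report STAN-CS-74-439, Stanford University, 1974. (All statements above about [1] refer to this report, not to its later journal version.)

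[2] R. W. Cottle and J.-S. Pang, "On the Convergence of a Block Successive Overrelaxation Method for a Class of Linear Complementarity Problems," Technical Report SOL 80-17, Stanford University, 1980.

[3] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] C. W. Cryer, "The Solution of a Quadratic Programming Problem Using Systematic Overrelaxation," *SIAM J. Control* 9 (1971), 385–392.

[5] M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, "Iteration Complexity Analysis of Block Coordinate Descent Methods," arXiv:1310.6957.

[6] H. Karimi, J. Nutini and M. Schmidt, "Linear Convergence of Gradient and Proximal-Gradient Methods Under the Polyak–Łojasiewicz Condition," *Proc. ECML PKDD*, 2016.

[7] Z.-Q. Luo and P. Tseng, "On the Convergence of a Matrix Splitting Algorithm for the Symmetric Monotone Linear Complementarity Problem," *SIAM J. Control Optim.* 29 (1991), 1037–1060.

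[8] Z.-Q. Luo and P. Tseng, "Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem," *SIAM J. Optim.* 2 (1992), 43–54.

[9] O. L. Mangasarian, "Solution of Symmetric Linear Complementarity Problems by Iterative Methods," *J. Optim. Theory Appl.* 22 (1977), 465–485.

[10] J. Park, "A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization," arXiv:2612.49630.

[11] B. T. Polyak, "Gradient Methods for the Minimisation of Functionals," *USSR Comput. Math. Math. Phys.* 3 (1963), 864–878.

[12] S. Schechter, "Iteration Methods for Nonlinear Problems," *Trans. Amer. Math. Soc.* 104 (1962), 179–189.

[13] A. K. S. Sengar, B. Kumar and Deepmala, "Safeguarded Spectral Acceleration of Projected Splitting Methods for Linear Complementarity Problems," arXiv:2612.14507.
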